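# A short proof of strong duality for generally scalarized multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong duality theorem of Boţ, Grad and Wanka for finite-dimensional convex multiobjective problems scalarized by convex $K$-strongly increasing functions. Their relative interior constraint qualification is kept unchanged, and no closedness or semicontinuity is assumed. All three dual variables are read off from one hyperplane, which separates the origin from one explicit convex set. Under the same qualification we also recover the optimality conditions and, for cones with non-empty interior, the statements on weakly efficient solutions.

**Keywords.** Multiobjective duality; Fenchel-Lagrange duality; scalarization; proper separation

**AMS subject classification.** 49N15, 90C25, 90C29

## 1 Introduction

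A vector optimization problem is commonly studied through scalar problems obtained by composing its objective with cone-monotone functions (cf. [6]). Boţ, Grad and Wanka [2] turned this procedure into a duality theory covering linear, maximum, set, norm and quadratic scalarizations. Their main result, [2, Theorem 4], concerns finite-dimensional convex problems satisfying a relative interior constraint qualification. It states that the value of each properly efficient solution is attained by an efficient solution of a dual problem of Fenchel-Lagrange type.

The proof in [2] passes to an equivalent scalar problem and applies a Lagrange duality theorem of Frenk and Kassay [5]. To check the hypothesis of that theorem, it uses a result from [3] on the relative interior of a set of the form $g(X)+C$. Finally, it splits a conjugate by means of the infimal convolution formula [10, Theorem 16.4].

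Other routes to results of this kind are known. Boţ and Grad [1] build vector duals by perturbation theory. Burke, Hoheisel and Nguyen [4] simplify the conjugate calculus of composed functions for closed cones, relying on the infimal convolution formula and on a formula for the relative interior of a cone epigraph. Vielma [11] avoids cone-convexity by using perturbation duality for closed convex functions, and also splits the resulting conjugate by [10, Theorem 16.4].

The proof given here needs no earlier duality theorem and no rule for the conjugate of a sum, and it never determines the relative interior of an image set or an epigraph. We give $F$ and $g$ separate arguments and separate the origin from a single convex set. The normal vector is the dual solution, provided that its last coordinate is not zero. If that coordinate were zero, the normal would annihilate both cones. The separating inequality would then be affine in all variables, and the constraint qualification would make it an identity. Only two elementary lemmas are used, and both are proved below.

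The duality theorems are due to [2], and the devices we combine are classical. Duplicating a variable is the familiar link between Fenchel and Lagrange duality (cf. Magnanti [7]). Obtaining conjugate formulae from the geometry of epigraphs is the theme of [9]. Excluding a degenerate multiplier through an affine function minimized at a relative interior point is modelled on Rockafellar's treatment of affine constraints [10, Theorem 21.2]. Our contribution is to arrange these devices so that one separation proves the whole result.

Section 2 contains the two lemmas and the scalar theorem, and Section 3 deduces the vector statements. Section 4 treats $K$-strictly increasing scalarizations and is followed by brief conclusions.

## 2 Preliminaries and the scalar composed problem

### 2.1 Preliminaries

The following data are fixed throughout. The sets $X\subseteq\mathbb R^n$ and $D\subseteq\mathbb R^k$ are non-empty and convex, and $K\subseteq\mathbb R^k$ and $C\subseteq\mathbb R^m$ are convex cones containing the origin. The function $F:X\to\mathbb R^k$ satisfies $F(X)\subseteq D$ and is *$K$-convex*, that is,

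$$tF(x_1)+(1-t)F(x_2)-F\big(tx_1+(1-t)x_2\big)\in K\qquad\forall x_1,x_2\in X\ \ \forall t\in[0,1].$$

The function $g:X\to\mathbb R^m$ is $C$-convex. Hence the feasible set $\mathcal A=\{x\in X: g(x)\in -C\}$ is convex.

We write $K^*=\{\beta:\beta^Th\ge0\ \forall h\in K\}$ for the dual cone and $\operatorname{ri}$ for the relative interior. The conjugate of a real-valued function $\varphi$ on a non-empty set $Z$ is $\varphi_Z^*(p)=\sup_{z\in Z}\{p^Tz-\varphi(z)\}$. A function on a convex set is called *affine* if it preserves convex combinations.

**Definition 1.** (cf. [2, 6]) A function $f:D\to\mathbb R$ is *$K$-increasing* if $f(y_1)\le f(y_2)$ for all $y_1,y_2\in D$ with $y_2-y_1\in K$. It is *$K$-strongly increasing* if $f(y_1)<f(y_2)$ whenever $y_2-y_1\in K\setminus\{0\}$. When $\operatorname{int}(K)\neq\emptyset$, it is *$K$-strictly increasing* if $f(y_1)<f(y_2)$ whenever $y_2-y_1\in\operatorname{int}(K)$.

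The first lemma is the simplest case of proper separation (cf. [10, Theorem 11.3]). We include a standard compactness proof (compare [8, Chapter 3]).

**Lemma 1.** *Let $M\subseteq\mathbb R^d$ be non-empty and convex, with $0\notin M$. Then some linear function is non-negative on $M$ and not identically zero on $M$.*

**Proof.** Let $S$ be the unit sphere of the linear hull of $M$. For $a\in M$ consider the compact set $S_a=\{p\in S:p^Ta\ge0\}$. Given $a_1,\dots,a_j\in M$, let $q$ be a point of least norm in their convex hull. Then $q\ne0$, since $q\in M$, and $q^T(a_i-q)\ge0$ for each $i$ by minimality. Thus $q/\|q\|\in S_{a_1}\cap\dots\cap S_{a_j}$.

By compactness some $p$ belongs to all the sets $S_a$. As a non-zero vector in the linear hull of $M$, it is not orthogonal to $M$. □

**Lemma 2.** *If an affine function $\ell\ge0$ on a convex set $Z\subseteq\mathbb R^d$ vanishes at some $z'\in\operatorname{ri}(Z)$, then it vanishes on $Z$.*

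**Proof.** For $z\in Z$, prolong the segment from $z$ beyond $z'$ to write $z'=tz+(1-t)z''$ with $z''\in Z$ and $t\in(0,1)$. Then $0=t\ell(z)+(1-t)\ell(z'')\ge t\ell(z)\ge0$. □

### 2.2 Duality for the composed problem

For $f:D\to\mathbb R$ consider the problem

$$(P_f)\qquad\inf_{x\in\mathcal A}f(F(x))$$

and its Fenchel-Lagrange dual (cf. [2, 3])

$$(D_f)\qquad\sup_{(\alpha,\beta,u)\in C^*\times K^*\times\mathbb R^n}\Phi_f(\alpha,\beta,u),$$

where

$$\Phi_f(\alpha,\beta,u)=-f_D^*(\beta)-(\beta^TF)_X^*(u)-(\alpha^Tg)_X^*(-u).$$

Their optimal values are denoted by $v(P_f)$ and $v(D_f)$. For given $(\alpha,\beta,u)$ put

$$L(x,w,y)=\alpha^Tg(w)+\beta^T\big(F(x)-y\big)+u^T(w-x),\qquad x,w\in X,\ y\in D.$$

The expression $f(y)+L(x,w,y)$ is the sum of $f(y)-\beta^Ty$, $\ \beta^TF(x)-u^Tx$ and $\alpha^Tg(w)+u^Tw$, which depend on different variables. The definition of the conjugates therefore gives

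$$\Phi_f(\alpha,\beta,u)=\inf_{x,w\in X,\ y\in D}\big[f(y)+L(x,w,y)\big].\tag{1}$$

Choosing $w=x\in\mathcal A$ and $y=F(x)$, and using $\alpha^Tg(x)\le0$, we obtain weak duality:

$$\Phi_f(\alpha,\beta,u)\le f(F(x))\qquad\forall x\in\mathcal A\ \ \forall(\alpha,\beta,u)\in C^*\times K^*\times\mathbb R^n.\tag{2}$$

The constraint qualification of [2] asks for some $x'\in\operatorname{ri}(X)$ with $g(x')\in-\operatorname{ri}(C)$ and $F(x')\in\operatorname{ri}(D)-\operatorname{ri}(K)$. We write it as

$$(CQ)\qquad\exists x'\in\operatorname{ri}(X)\ \exists y'\in\operatorname{ri}(D):\quad c':=-g(x')\in\operatorname{ri}(C),\quad h':=y'-F(x')\in\operatorname{ri}(K).$$

**Theorem 1.** (strong duality) *Let $(CQ)$ hold, let $f:D\to\mathbb R$ be convex and let $v:=v(P_f)>-\infty$. Suppose that $f$ is $K$-increasing or, more generally, that*

$$f(y)\ge v\quad\text{whenever } x\in\mathcal A,\ y\in D\text{ and } y-F(x)\in K.\tag{3}$$

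*Then $\Phi_f(\alpha,\beta,u)=v$ for some $(\alpha,\beta,u)\in C^*\times K^*\times\mathbb R^n$. In particular, $v(D_f)=v(P_f)$ and $(D_f)$ has an optimal solution.*

**Proof.** The value $v$ is finite because $x'\in\mathcal A$. A $K$-increasing $f$ satisfies (3), since then $f(y)\ge f(F(x))\ge v$. Let $M$ be the set of all points

$$\big(g(w)+c,\ \ F(x)-y+h,\ \ w-x,\ \ f(y)-v+r\big)$$

with $x,w\in X$, $y\in D$, $c\in C$, $h\in K$ and $r>0$.

This set is convex. Indeed, a convex combination of two of its points is obtained by combining their parameters and then adding to $c$, $h$ and $r$ the convexity defects of $g$, $F$ and $f$. These defects lie in $C$, $K$ and $[0,+\infty)$, respectively. Moreover $0\notin M$, for otherwise we would have $w=x\in\mathcal A$, $y-F(x)\in K$ and $f(y)<v$, contrary to (3).

Lemma 1 provides $(\alpha,\beta,u,\mu)\in\mathbb R^m\times\mathbb R^k\times\mathbb R^n\times\mathbb R$ such that

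$$L(x,w,y)+\alpha^Tc+\beta^Th+\mu\big(f(y)-v+r\big)\ge0\tag{4}$$

for all choices of the parameters, with strict inequality for at least one choice. Each of $c$, $h$ and $r$ can be multiplied by arbitrarily large numbers, so $\alpha\in C^*$, $\beta\in K^*$ and $\mu\ge0$.

Suppose that $\mu=0$. Taking $c=0$ and $h=0$ in (4) gives $L\ge0$. In particular,

$$0\le L(x',x',y')=-\alpha^Tc'-\beta^Th'.$$

Since $\alpha^Tc'\ge0$ and $\beta^Th'\ge0$, the three numbers $\alpha^Tc'$, $\beta^Th'$ and $L(x',x',y')$ are all zero. By Lemma 2, $\alpha^Tc=0$ for all $c\in C$ and $\beta^Th=0$ for all $h\in K$. Thus $\alpha$ and $\beta$ annihilate the convexity defects of $g$ and $F$, so $L$ is affine on $X\times X\times D$. The point $(x',x',y')$ lies in the relative interior of this product, and Lemma 2 gives $L\equiv0$. But then (4) is always an equality, a contradiction.

Hence $\mu>0$, and after rescaling $\mu=1$. Taking $c=0$, $h=0$ and letting $r\downarrow0$ in (4) yields $f(y)+L(x,w,y)\ge v$ for all $x,w\in X$ and $y\in D$. By (1) this means $\Phi_f(\alpha,\beta,u)\ge v$, and (2) gives equality. □

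*Remark 1.* For $K$-increasing $f$ this is [2, Theorem 1]. Condition (3), which we use again in Section 4, is akin to the relaxed monotonicity assumption of [4].

## 3 Duality for the vector problem

Let $\mathcal S$ be an arbitrary set of convex $K$-strongly increasing functions $s:D\to\mathbb R$. The primal and dual vector problems of [2] are

$$(P_v)\qquad\operatorname*{v-min}_{x\in\mathcal A}F(x),\qquad\qquad(D_v)\qquad\operatorname*{v-max}_{(z,s,\alpha,\beta,u)\in\mathcal B}z,$$

where

$$\mathcal B=\big\{(z,s,\alpha,\beta,u)\in D\times\mathcal S\times C^*\times K^*\times\mathbb R^n:\ s(z)\le\Phi_s(\alpha,\beta,u)\big\}.$$

The assumptions $K\neq\{0\}$ and $K\cap(-K)=\{0\}$ made in [2] will not be needed.

**Definition 2.** (cf. [2]) A point $\bar x\in\mathcal A$ is *$\mathcal S$-properly efficient* for $(P_v)$ if it minimizes $s\circ F$ over $\mathcal A$ for some $s\in\mathcal S$. An element of $\mathcal B$ with first component $\bar z$ is *efficient* for $(D_v)$ if no element of $\mathcal B$ has a first component $z$ with $z-\bar z\in K\setminus\{0\}$.

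**Theorem 2.** (weak duality) *If $x\in\mathcal A$ and $(z,s,\alpha,\beta,u)\in\mathcal B$, then $z-F(x)\notin K\setminus\{0\}$.*

**Proof.** Otherwise $s(F(x))<s(z)\le\Phi_s(\alpha,\beta,u)$, which contradicts (2). □

We can now prove the main theorem, [2, Theorem 4].

**Theorem 3.** (strong duality) *Let $(CQ)$ hold. For every $\mathcal S$-properly efficient solution $\bar x$ to $(P_v)$ there is an efficient solution $(\bar z,\bar s,\bar\alpha,\bar\beta,\bar u)$ to $(D_v)$ with $\bar z=F(\bar x)$.*

**Proof.** Choose $\bar s\in\mathcal S$ such that $\bar x$ minimizes $\bar s\circ F$ over $\mathcal A$. As $\bar s$ is convex and $K$-increasing, Theorem 1 gives $(\bar\alpha,\bar\beta,\bar u)\in C^*\times K^*\times\mathbb R^n$ with

$$\Phi_{\bar s}(\bar\alpha,\bar\beta,\bar u)=\bar s(F(\bar x)).\tag{5}$$

Therefore $(F(\bar x),\bar s,\bar\alpha,\bar\beta,\bar u)\in\mathcal B$. This element is efficient by Theorem 2 with $x=\bar x$. □

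The optimality conditions of [2, Theorem 5] follow by the usual Fenchel-Young argument.

**Theorem 4.** (optimality conditions) (a) *Under the hypotheses of Theorem 3, the efficient solution to $(D_v)$ can be chosen so that*

(i) $\bar z=F(\bar x)$,

(ii) $\bar s_D^*(\bar\beta)+\bar s(F(\bar x))-\bar\beta^TF(\bar x)=0$,

(iii) $(\bar\beta^TF)_X^*(\bar u)+\bar\beta^TF(\bar x)-\bar u^T\bar x=0$,

(iv) $(\bar\alpha^Tg)_X^*(-\bar u)+\bar\alpha^Tg(\bar x)+\bar u^T\bar x=0$,

(v) $-\bar\alpha^Tg(\bar x)=0$.

(b) *Conversely, if $\bar x\in\mathcal A$ and $(\bar z,\bar s,\bar\alpha,\bar\beta,\bar u)\in\mathcal B$ satisfy (i)–(v), then they are $\mathcal S$-properly efficient for $(P_v)$ and efficient for $(D_v)$, respectively. This part does not require $(CQ)$.*

**Proof.** The left-hand sides of (ii)–(v) are non-negative, by the definition of the conjugates and by feasibility. Their sum is $\bar s(F(\bar x))-\Phi_{\bar s}(\bar\alpha,\bar\beta,\bar u)$. Hence (ii)–(v) together are equivalent to (5), and (a) follows from the preceding proof.

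In (b), relations (5) and (2) show that $\bar x$ minimizes $\bar s\circ F$ over $\mathcal A$, while (i) and Theorem 2 give dual efficiency. □

## 4 The case of $K$-strictly increasing scalarizations

Several scalarizations in [2, Section 4] are only $K$-strictly increasing. Assume now that $\operatorname{int}(K)\ne\emptyset$, and let $\mathcal S$ be a set of convex $K$-strictly increasing functions on $D$. Define $\mathcal B$ as before. The notions *$\mathcal S$-weakly properly efficient* and *weakly efficient* are obtained from Definition 2 by using this set $\mathcal S$ and replacing $K\setminus\{0\}$ with $\operatorname{int}(K)$. The next statement gives [2, Theorems 6–8].

**Theorem 5.** (duality for weakly efficient solutions) *In this setting, $z-F(x)\notin\operatorname{int}(K)$ for all $x\in\mathcal A$ and $(z,s,\alpha,\beta,u)\in\mathcal B$. Theorems 3 and 4 hold, with the same use of $(CQ)$, for $\mathcal S$-weakly properly efficient solutions to $(P_v)$ and weakly efficient solutions to $(D_v)$.*

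**Proof.** The first assertion is proved exactly as Theorem 2. The proofs of Theorems 3 and 4 then apply unchanged, once we check that, under $(CQ)$, each $s\in\mathcal S$ satisfies (3) with $v=v(P_s)$.

Let $x\in\mathcal A$, $y\in D$ and $y-F(x)\in K$. For $t\in(0,1)$ put $x_t=(1-t)x+tx'\in\mathcal A$ and $y_t=(1-t)y+ty'\in D$. Since $F$ is $K$-convex and $h'\in\operatorname{int}(K)$,

$$y_t-F(x_t)\in(1-t)\big(y-F(x)\big)+th'+K\subseteq\operatorname{int}(K).$$

Consequently $v\le s(F(x_t))<s(y_t)\le(1-t)s(y)+ts(y')$. Letting $t\downarrow0$ gives $s(y)\ge v$. □

*Remark 2.* In [2] these statements are obtained by replacing $K$ with $\hat K=\operatorname{int}(K)\cup\{0\}$. A $K$-convex function need not be $\hat K$-convex, as $F(x)=(x^2,0)^T$ with $K=\mathbb R^2_+$ shows. The proof above uses only $K$-convexity.

## 5 Conclusions

Under its original convexity assumptions and constraint qualification, the strong duality theorem of [2] follows from one proper separation and the elementary Lemma 2. The argument also yields scalar strong duality, the optimality conditions and the statements for weakly efficient solutions. Since $\mathcal S$ is arbitrary, it applies to every family of convex $K$-strongly increasing scalarization functions and, when $\operatorname{int}(K)\neq\emptyset$, to every family of convex $K$-strictly increasing ones.
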